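\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\sur}{{\sf sp}}
\newcommand{\med}{{\sf med}}
\newcommand{\want}{{\sf want}}
\newcommand{\rej}{{\sf rej}}
\newcommand{\up}{^{\uparrow}}

\begin{document}

\title{Linear Programming versus Local Consistency in the\\
Super-Stable Roommates Problem with General Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existence of a super-stable matching in the roommates problem with ties can be decided by pruning preference lists, and also by linear programming. We determine when linear programming is stronger than local pruning. An agent may have an arbitrary type, given by a list of options; an option declares each incident edge to be matched, wanted, or rejected. For every class of types that contains the strict preferences, we prove that either $3$-consistency decides the existence of a stable matching, or there are unsolvable instances of bounded degree on $n$ agents that pass $\Omega(n)$-consistency and need resolution refutations of size $2^{\Omega(n)}$. The first case holds exactly when every type satisfies a median condition and a counting inequality for all sets of options. If the inequality is required only for pairs of options, then a linear system of polynomial size still decides the problem. All remaining classes are NP-complete. The two methods differ already for one-to-one matchings in bipartite graphs, when a single intransitive relation on five partners is added to the weak orders.
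\end{abstract}

\section{Introduction}

The stable roommates problem asks for a stable matching in a graph that need not be bipartite~\cite{GS}. Two kinds of polynomial-time algorithms are known for it. Those of the first kind repeatedly discard partners from preference lists. Irving~\cite{Irv} gave such an algorithm for strict preferences. It was extended to super-stability with ties~\cite{IM} and with partial orders~\cite{FIM}, and to choice functions~\cite{Fle}. Pruning of this sort is closely related to local consistency in constraint satisfaction~\cite{Gent,Pro}. Those of the second kind use linear programming~\cite{AB,TS}. Teo and Sethuraman~\cite{TS} found a linear system that is feasible exactly when a stable matching exists. Kamiyama~\cite{Kam} extended it to super-stability with ties, by means of the self-duality of the basic relaxation~\cite{AR,HG}.

In each of these cases, linear programming solves a problem that pruning had already solved. Both methods also work in the bipartite model of Farczadi, Georgiou, and K\"onemann~\cite{FGK}, in which one side has asymmetric but possibly intransitive preferences. If both sides have intransitive preferences, then super-stability is NP-complete in general~\cite{CJ}. This leaves a question about the linear programming approach itself. Does it solve any problem of this kind that local reasoning cannot solve, and if so, which ones?

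This paper answers the question in a general model. The type of an agent is any list of options, each of which says which incident edges are matched and whether each other edge is wanted or rejected. An edge blocks if both ends want it. To a set of options we attach an integer, its \emph{surplus}. Consider a class of types that contains the strict preferences and satisfies a median condition. We prove that local consistency solves the class if and only if \emph{every set} of options has non-negative surplus. When it fails, it fails even at a linear level, and resolution needs exponential size (Theorem~\ref{thm:lc}). For linear programming, it suffices that \emph{every pair} of options has non-negative surplus. If this weaker condition or the median condition fails, then the problem is NP-complete (Theorem~\ref{thm:lp}).

All three outcomes occur for super-stability in the one-to-one setting (Theorem~\ref{thm:pref}). Suppose that some agents are committees of $k$ members, who rank $k$ partners by the $k$ cyclic shifts of one order and compare partners by strict majority. The other agents have weak orders. For $k=3$ the problem is NP-complete. For $k=4$ it is solved by $3$-consistency. Now let $k=4$ and add a fifth partner whom all members rank last. Then linear programming still solves the problem, but resolution needs exponential size. This intermediate case has no analogue for finite constraint languages in which variables may be used without restriction. There, a fixed level of the Sherali--Adams hierarchy solves only the languages that local consistency solves~\cite{AO,TZ}.

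The closest earlier work is the theory of stable networks~\cite{Fed92,MS,Sub}, from which we take the idea of splitting an edge into two Boolean signals. That theory concerns gates that are total functions. For such gates, our condition on pairs is non-expansiveness, and our condition on sets is the scatter-freeness of Mayr and Subramanian~\cite{MS}. They gave a linear-time algorithm for scatter-free networks. Feder~\cite{Fed92} gave a polynomial-time algorithm and a 2-SAT representation for non-expansive networks; see also~\cite{Fed01}. Ties and intransitive preferences correspond to partial gates, and this is why a median condition appears. The main new point is that scatter-freeness is also \emph{necessary} for local reasoning. To prove it, we build from strict preferences a gadget that destroys all correlations between two signals while losing only four signals. This lets us turn any violation of the inequality into a hard instance. We also use three known techniques: applying an operation to independent samples of a fractional solution~\cite{TZ}, singleton arc consistency for majority-closed constraints~\cite{CDG}, and width lower bounds from sparse graphs~\cite{BW}.

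Our lower bounds concern local consistency and resolution; they do not exclude every algorithm that avoids linear programming. Strong stability, treated by linear programming in~\cite{Kam2}, needs a third attitude to unmatched edges and lies outside our model.

\section{Preliminaries}

Let $G=(V,E)$ be a finite graph without loops. Parallel edges are allowed. We write $E(v)$ for the set of edges at a vertex $v$.

A \emph{profile} on a finite set $D$ is a vector $s\in\{-1,0,1\}^D$. We say that $e$ is \emph{matched}, \emph{wanted}, or \emph{rejected} in $s$ if $s(e)=0$, $1$, or $-1$, respectively. A \emph{type} on $D$ is a non-empty set $T$ of profiles on $D$. We write $s\sqsubseteq t$ if $t$ arises from $s$ by changing some entries from $-1$ to $1$. Define $T\up:=\{t\mid s\sqsubseteq t\text{ for some }s\in T\}$.

An \emph{instance} consists of $G$ and an explicitly listed type $T_v$ on $E(v)$ for each $v\in V$. For a set $\Gamma$ of types, ${\sf SR}(\Gamma)$ is the problem of deciding whether an instance whose types are copies of members of $\Gamma$ has a stable matching, in the following sense.

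\begin{definition}
Profiles $s,t$ of the two ends of an edge $e$ are \emph{compatible on $e$} if $s(e)+t(e)=0$ or $s(e)=t(e)=-1$. A \emph{stable outcome} is a choice of $s_v\in T_v$ for all $v\in V$ that is compatible on every edge. Its set of matched edges is a \emph{stable matching}.
\end{definition}

Changing an entry from $1$ to $-1$ preserves compatibility. Thus, replacing each $T_v$ by $T_v\up$ does not change the set of stable matchings.

Let $\succ$ be an irreflexive relation on $D$. Its \emph{preference type} consists of the all-ones profile, in which the agent is unmatched, and one profile $s_f$ for each $f\in D$. In $s_f$, the edge $f$ is matched, every $e$ with $f\succ e$ is rejected, and every other edge is wanted. For preference types, our stable matchings are exactly the super-stable matchings. The preference type of a linear order is called \emph{strict}, and so is a vertex of this type.

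For a set $X$ of profiles, put $X(e):=\{s(e)\mid s\in X\}$. The \emph{surplus} of $X$ is
\[
\sur(X):=\bigl|\{e\mid \{0,1\}\subseteq X(e)\}\bigr|-\bigl|\{e\mid \{0,-1\}\subseteq X(e)\}\bigr|.
\]
We abbreviate $\sur(\{s,t\})$ to $\sur(s,t)$. Notice that
\begin{equation}\label{eq:pair}
\sur(s,t)=\sum_{e:\,s(e)=0}t(e)+\sum_{e:\,t(e)=0}s(e).
\end{equation}
Let $\med$ denote the coordinatewise median of three profiles. We consider the following conditions on a type $T$.
\begin{description}
\item[(C1)] $\sur(s,t)\ge0$ for all $s,t\in T$.
\item[(C2)] If $s_1,s_2,s_3\in T$ and $\sur(s_i,s_j)=0$ for all $i,j$, then $\med(s_1,s_2,s_3)\in T\up$.
\item[(C3)] $\sur(X)\ge0$ for all $X\subseteq T$.
\end{description}
Clearly, (C3) implies (C1). Strict types satisfy all three conditions (see Section~\ref{sec:examples}).

\begin{definition}
A \emph{$k$-strategy} is a non-empty family of choices $(s_v\in T_v)_{v\in K}$, where $K\subseteq V$ and $|K|\le k$, with the following properties. Each member is compatible on all edges inside its domain $K$. The family is closed under restriction. Each member with $|K|<k$ can be extended, within the family, to any further vertex.
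\end{definition}

The \emph{$k$-consistency algorithm} deletes choices that violate these properties, and answers ``no'' if nothing is left. Thus, it answers ``no'' exactly when there is no $k$-strategy. For fixed $k$ it runs in polynomial time. The restrictions of a stable outcome form a $k$-strategy for every $k$.

A \emph{hard family for $\Gamma$} is an infinite set of instances without stable matchings, using only finitely many types from $\Gamma$, such that for some constant $c>0$ each member with $n$ vertices has a $\lfloor cn\rfloor$-strategy. The \emph{formula} of an instance has a variable $y_{v,s}$ for each $v\in V$ and $s\in T_v$. Its clauses say that each vertex has exactly one profile, and that no two incompatible profiles are chosen.

\begin{theorem}\label{thm:lc}
Let $\Gamma$ be a set of types that contains all strict types.
\begin{description}
\item[(i)] If every type in $\Gamma$ satisfies (C2) and (C3), then an instance of ${\sf SR}(\Gamma)$ has a stable matching if and only if it has a $3$-strategy.
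\item[(ii)] Otherwise, there is a hard family for $\Gamma$. Every resolution refutation of the formula of a member with $n$ vertices has size $2^{\Omega(n)}$.
\end{description}
\end{theorem}

Next, we define the linear system. For $v\in V$ and $e\in E(v)$, let $\want(v,e)$ and $\rej(v,e)$ be the statements $s_v(e)=1$ and $s_v(e)=-1$. These statements and their negations are the \emph{literals of $v$}. For a probability distribution $\lambda_v$ on profiles, write $\lambda_v[e,a]$ for the probability that $s_v(e)=a$. Consider the constraints
\begin{equation}\label{eq:frac}
\lambda_u[e,0]=\lambda_v[e,0],\qquad \lambda_u[e,1]\le\lambda_v[e,-1]
\end{equation}
for every edge $e$ and both orders $(u,v)$ of its ends. Define ${\sf slack}_\lambda(e):=\lambda_v[e,-1]-\lambda_u[e,1]$. By the equation in \eqref{eq:frac}, this does not depend on the order of the ends.

We join certain pairs of literals by \emph{links}, whose lengths are linear in $\lambda$. Two literals of the same vertex $v$ are joined by a link whose length is the $\lambda_v$-probability that they differ. For each $e$ and each order $(u,v)$, the literals $\want(u,e)$ and $\rej(v,e)$ are joined by a link of length ${\sf slack}_\lambda(e)$, and so are their negations. Let ${\bf P}$ be the set of pairs $(\lambda,z)$ such that each $\lambda_v$ is a distribution on $T_v$, \eqref{eq:frac} holds, and the real numbers $z_\ell(a)$ satisfy
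\begin{equation}\label{eq:pot}
z_\ell(\neg\ell)-z_\ell(\ell)\ge1,\qquad |z_\ell(a)-z_\ell(b)|\le{\sf length}(a,b)
\end{equation}
for every literal $\ell$ and every link $\{a,b\}$. This system has polynomial size. The constraints \eqref{eq:pot} take the place of the odd closed walk inequalities of~\cite{Kam,TS}.

\begin{theorem}\label{thm:lp}
Let $\Gamma$ be a set of types that contains all strict types.
\begin{description}
\item[(i)] If every type in $\Gamma$ satisfies (C1) and (C2), then an instance of ${\sf SR}(\Gamma)$ has a stable matching if and only if ${\bf P}\neq\emptyset$.
\item[(ii)] Otherwise, ${\sf SR}(\Gamma)$ is NP-complete.
\end{description}
\end{theorem}

A type with a single profile satisfies (C1), (C2), and (C3). Hence, in part (i) of either theorem, a stable matching can be found in polynomial time by fixing the profiles of the vertices one at a time.

\section{Proofs of Theorems~\ref{thm:lc}(i) and~\ref{thm:lp}(i)}

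The two proofs run in parallel. One uses sets of profiles, and the other uses distributions. We begin with two lemmas that they share.

\begin{lemma}\label{lem:up}
If $T$ satisfies (C1) or (C3), then $T\up$ satisfies the same condition. If $T$ satisfies (C1) and (C2), then so does $T\up$.
\end{lemma}
\begin{proof}
Let $X'\subseteq T\up$. Choose a member of $T$ below each member of $X'$, and let $X$ be the set of chosen profiles. For every $e$, we have $0\in X(e)$ if and only if $0\in X'(e)$. Moreover, $1\in X(e)$ implies $1\in X'(e)$, and $-1\in X'(e)$ implies $-1\in X(e)$. Hence $\sur(X')\ge\sur(X)$, which proves the first statement.

Let $s_1,s_2,s_3\in T\up$ have pairwise surplus $0$, and choose $t_i\in T$ with $t_i\sqsubseteq s_i$. By (C1) and \eqref{eq:pair}, the $t_i$ have pairwise surplus $0$, and $t_i(e)=s_i(e)$ whenever some $s_j(e)$ is $0$. Thus $\med(t_1,t_2,t_3)\sqsubseteq\med(s_1,s_2,s_3)$, and the left-hand side is in $T\up$.
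\end{proof}

Suppose that for each $v\in V$ we have a non-empty set $R_v\subseteq T_v\up$. Call an edge $e$ \emph{live} if $0\in R_v(e)$ for an end $v$ of $e$. The \emph{implications of $R$} are the following ones and their contrapositives.
\begin{description}
\item[(I1)] $a\Rightarrow b$, where $a,b$ are literals of one vertex $v$ and the implication holds for all of $R_v$.
\item[(I2)] $\want(u,e)\Rightarrow\rej(v,e)$, for each edge $e$ and each order $(u,v)$ of its ends.
\item[(I3)] $\rej(v,e)\Rightarrow\want(u,e)$, for each live edge $e$ and each order $(u,v)$ of its ends.
\end{description}

\begin{lemma}\label{lem:2sat}
Assume that every $R_v$ is closed under $\med$, and that there is no stable matching. Then some closed walk of implications of $R$ passes through a literal and its negation.
\end{lemma}
\begin{proof}
Encode a profile of $v$ by the truth values of its literals. This turns $\med$ into the majority operation. A Boolean relation closed under majority is defined by the $2$-clauses that it satisfies~\cite{Sch}. Hence a truth assignment that satisfies (I1) selects a profile in $R_v$ for every $v$. If it also satisfies (I2) and (I3), then the two entries of a live edge are opposite, and the two entries of any other edge are non-zero and not both $1$. This would give a stable matching. Thus, the implications form an unsatisfiable $2$-CNF formula, and the lemma follows from the criterion of~\cite{APT}.
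\end{proof}

We first treat local consistency. A \emph{system} $X$ consists of a non-empty set $X_v\subseteq T_v\up$ for each $v\in V$. It is \emph{arc-consistent} if, for each edge $e$ and each order $(u,v)$ of its ends, every member of $X_u$ is compatible on $e$ with some member of $X_v$. The vertexwise union of arc-consistent systems is arc-consistent.

\begin{lemma}\label{lem:sets}
Assume that all types satisfy (C3), and let $X$ be arc-consistent. Then $\sur(X_v)=0$ for every $v\in V$. Furthermore, if $e$ has ends $u,v$ and $0\in X_u(e)$, then $X_u(e)=-X_v(e)$.
\end{lemma}
\begin{proof}
For an edge $e$ with ends $u,v$, we have $0\in X_u(e)$ if and only if $0\in X_v(e)$. In addition, $1\in X_u(e)$ implies $-1\in X_v(e)$, and symmetrically. Hence $e$ contributes at most $0$ to $\sum_v\sur(X_v)$. If $0\in X_u(e)$, then it contributes $0$ only when $X_u(e)=-X_v(e)$. By Lemma~\ref{lem:up}, every $\sur(X_v)$ is non-negative. Thus, all these surpluses and all contributions are $0$.
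\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}(i)]
Assume that there is a $3$-strategy. Call a system $R$ \emph{singleton-consistent} if, for each $v\in V$ and $s\in R_v$, there is an arc-consistent subsystem $X$ of $R$ with $X_v=\{s\}$. The profiles that occur in the strategy form such a system. Indeed, given $v$ and $s$, for $u\ne v$ let $X_u$ consist of the profiles of $u$ that occur together with $s$. Unions of singleton-consistent systems are singleton-consistent. Let $R$ be the largest one.

\begin{claim}\label{cl:orth}
$\sur(s,t)=0$ for all $v\in V$ and $s,t\in R_v$.
\end{claim}
\begin{proof}
Take arc-consistent systems with $X_v=\{s\}$ and $Y_v=\{t\}$, and apply Lemma~\ref{lem:sets} to their union.
\end{proof}

\begin{claim}\label{cl:mirror}
If $X$ is an arc-consistent subsystem of $R$, and $e$ is a live edge with ends $u,v$, then $X_u(e)=-X_v(e)$.
\end{claim}
\begin{proof}
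There is an arc-consistent system $Y$ in which one end of $e$ has a single profile, and this profile matches $e$. Then $Y_u(e)=Y_v(e)=\{0\}$. Lemma~\ref{lem:sets} for the union of $X$ and $Y$ gives $X_u(e)\cup\{0\}=-X_v(e)\cup\{0\}$. Finally, $0\in X_u(e)$ if and only if $0\in X_v(e)$.
\end{proof}

\begin{claim}
Every $R_v$ is closed under $\med$.
\end{claim}
\begin{proof}
For subsystems $X^1,X^2,X^3$ of $R$, let $\med(X^1,X^2,X^3)$ assign to $v$ all profiles $\med(s_1,s_2,s_3)$ with $s_i\in X^i_v$. These lie in $T_v\up$ by Claim~\ref{cl:orth} and Lemma~\ref{lem:up}.

If the $X^i$ are arc-consistent, then so is their median. To see this, let $e$ have ends $u,v$, and let $s_i\in X^i_u$. If $e$ is live, then Claim~\ref{cl:mirror} gives $t_i\in X^i_v$ with $t_i(e)=-s_i(e)$, so the two medians are opposite on $e$. Otherwise, take any $t_i\in X_v^i$ compatible with $s_i$ on $e$. All six entries are non-zero, and if two of the $s_i(e)$ are $1$, then two of the $t_i(e)$ are $-1$. So the medians are again compatible.

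The median of three singletons is a singleton. Hence $\med(R,R,R)$ is singleton-consistent, and it is contained in $R$.
\end{proof}

Suppose that there is no stable matching. Take the closed walk of Lemma~\ref{lem:2sat}, passing through literals $\ell$ and $\neg\ell$ of a vertex $v$. Take an arc-consistent subsystem $X$ of $R$ with $|X_v|=1$. Call a literal of a vertex $u$ \emph{forced} if it holds for all of $X_u$. If $a$ is forced and $a\Rightarrow b$ is an implication of $R$, then $b$ is forced. This is clear for (I1). It follows from arc-consistency for (I2) and its contrapositive, and from Claim~\ref{cl:mirror} for (I3) and its contrapositive. One of $\ell,\neg\ell$ is forced, and hence both are. This is a contradiction.
\end{proof}

We now turn to linear programming. A \emph{fractional outcome} is a family of distributions $\lambda_v$ on $T_v\up$ that satisfies \eqref{eq:frac}. We write $x_\lambda(e)$ for the probability that $e$ is matched. Every stable outcome is a fractional outcome. The next lemma is the self-duality of~\cite{AR,HG,Kam} for general types.

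\begin{lemma}\label{lem:dual}
Assume that all types satisfy (C1), and let $\lambda,\pi$ be fractional outcomes.
\begin{description}
\item[(S1)] If $\lambda_v(s)>0$ and $\pi_v(t)>0$, then $\sur(s,t)=0$. In particular, if $v$ is strict, then $v$ is unmatched in $s$ if and only if it is unmatched in $t$.
\item[(S2)] If $x_\lambda(e)>0$, then ${\sf slack}_\pi(e)=0$.
\end{description}
\end{lemma}
\begin{proof}
Draw $s_v$ from $\lambda_v$ and $t_v$ from $\pi_v$ independently. Under $\pi$, the expected entries at the two ends of $e$ add up to $-2\,{\sf slack}_\pi(e)$, and similarly under $\lambda$. Thus, \eqref{eq:pair} gives
\[
0\le\sum_{v\in V}\mathbb{E}[\sur(s_v,t_v)]
=-2\sum_{e\in E}\bigl(x_\lambda(e)\,{\sf slack}_\pi(e)+x_\pi(e)\,{\sf slack}_\lambda(e)\bigr)\le0.
\]
Hence all terms vanish. For the last part of (S1), notice that the all-ones profile has surplus $1$ with every profile that matches exactly one edge.
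\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}(i)]
Given a stable outcome, let $\lambda$ be concentrated on it. A link then has length $1$ if its two literals differ, and length $0$ otherwise. Put $z_\ell(a):=1$ if $a$ and $\ell$ have different truth values, and $z_\ell(a):=0$ otherwise. Then $(\lambda,z)\in{\bf P}$.

Conversely, let $(\lambda,z)\in{\bf P}$. Let $R_v$ be the union of the supports at $v$ of all fractional outcomes. By (S2), live edges have slack $0$ in every fractional outcome.

We show that $R_v$ is closed under $\med$. Take three fractional outcomes. At each vertex, draw one profile from each of them independently, and form the median. It lies in $T_v\up$ by (S1) and Lemma~\ref{lem:up}. Fix an edge $e$. In each of the three outcomes, the entries at the two ends of $e$ can be coupled so that they are opposite if $e$ is live, and non-zero and not both $1$ otherwise. Medians preserve these two relations. Hence the distributions of the medians form a fractional outcome, and the closure property follows.

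Suppose that there is no stable matching, and take the closed walk of Lemma~\ref{lem:2sat} through $\ell$ and $\neg\ell$. Along each implication $a\Rightarrow b$ of $R$, the $\lambda$-probability increases by exactly the length of the link $\{a,b\}$. For (I3) and its contrapositive, this holds because the slack is $0$. Since the walk is closed, all its links have length $0$. Thus $z_\ell$ is constant on the walk, which contradicts \eqref{eq:pot}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lc}(ii) and~\ref{thm:lp}(ii)}

A \emph{gadget} is an instance in which some edges are \emph{open}, that is, have only one end. A \emph{leaf} is a strict vertex of degree one. A \emph{relay} is a strict vertex of degree two. We call its first choice its \emph{in-edge}, and its last choice its \emph{out-edge}.

A \emph{guard} has four strict vertices $g_0,\dots,g_3$ and one open edge $f$, with the preferences
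\[
g_0\colon f\succ g_0g_1,\quad
g_1\colon g_0g_1\succ g_1g_2\succ g_1g_3,\quad
g_2\colon g_2g_3\succ g_1g_2,\quad
g_3\colon g_1g_3\succ g_2g_3 .
\]
Unless $g_0g_1$ is matched, an edge of the triangle blocks. So in a stable outcome $g_0g_1$ and $g_2g_3$ are matched, and $g_0$ wants $f$. To \emph{guard} a strict vertex $v$, we append $f$ to the end of its list. This keeps exactly the stable matchings in which $v$ is matched. If a tie of length two is available, then there is also a guard that is a path: $g_1$ is a leaf, and $g_0$ is indifferent between $f$ and $g_0g_1$.

A \emph{box} is a gadget whose open edges are divided into \emph{inputs} and \emph{outputs}, together with a non-empty set of $0/1$ \emph{tuples} indexed by the open edges. For each tuple, we fix profiles of all vertices that are compatible on the inner edges. In these profiles, the open edges with value $1$ are matched, the inputs with value $0$ are wanted, and the outputs with value $0$ are rejected. The gadget may have further behaviours besides the fixed ones.

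We use the following operations on boxes.
\begin{itemize}
\item An input or output is negated by attaching a relay to it.
\item An output is joined to an input by a \emph{wire}. This is a path of relays in which the out-edge of each relay is the in-edge of the next one. A wire with two relays copies the value, and a wire with three relays negates it.
\item An output is discarded by attaching a leaf. An input with constant value $1$ is removed by attaching a leaf. An input with constant value $0$ is deleted; we do this only at strict vertices.
\end{itemize}

\begin{lemma}\label{lem:box}
Let $T$ be a type on $D$, and let $\emptyset\ne X\subseteq T\up$. One vertex of type $T$ and some strict vertices form a box with an input $\alpha_e$ and an output $\beta_e$ for each $e\in D$, and with one tuple for each $s\in X$. In this tuple, $\alpha_e=1$ if and only if $s(e)=1$, and $\beta_e=1$ if and only if $s(e)=-1$. For every $Y\subseteq X$, the number of inputs that vary over $Y$ minus the number of outputs that vary over $Y$ is $\sur(Y)$.
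\end{lemma}
\begin{proof}
Take a central vertex of type $T$. Let the other end of $e$ be a new vertex $c_e$ with the list $\alpha_e\succ e\succ\beta_e$. For $s\in X$, give the central vertex a profile $t\in T$ with $t\sqsubseteq s$. Match $c_e$ along $\alpha_e$, $e$, or $\beta_e$ according as $s(e)$ is $1$, $0$, or $-1$. Then the entry of $c_e$ on $e$ is $-s(e)$, so we obtain a box. If $0\notin Y(e)$, then $\alpha_e$ varies if and only if $\beta_e$ varies. If $0\in Y(e)$, then $\alpha_e$ varies exactly when $1\in Y(e)$, and $\beta_e$ varies exactly when $-1\in Y(e)$.
\end{proof}

Let $B(X)$ be this box after the constant inputs and outputs have been removed. If $\sur(X)<0$, then $B(X)$ has more outputs than inputs. However, the value of a single edge may determine all the others, and local consistency can exploit this. The next box removes such correlations at a small cost.

\begin{lemma}\label{lem:mixer}
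For each $L\ge8$, there is a box of strict vertices, called the \emph{mixer}, with inputs $y_1,\dots,y_L$, outputs $z_3,\dots,z_{L-2}$, and one tuple for each $y\in\{0,1\}^L$, that has the following properties.
\begin{description}
\item[(M1)] A certain vertex $v^*$ is unmatched exactly in the tuple with $y=0$.
\item[(M2)] Any values on any two open edges occur in some tuple with $y\ne0$.
\end{description}
\end{lemma}
\begin{proof}
Let $v^*$ have the list $1\succ2\succ\dots\succ L$. For $y\in\{0,1\}^L$, consider the profile that wants every $j$ with $y_j=0$, matches the first $j$ with $y_j=1$ if there is one, and rejects all other edges. It lies in $T_{v^*}\up$. Apply Lemma~\ref{lem:box} to these profiles, and negate the inputs. The resulting box changes the first $1$ of its input to $0$, and it satisfies (M1).

Take a second copy with the order reversed, and negate all its inputs and outputs. It changes the last $0$ of its input to $1$. Join the outputs of the first box to the inputs of the second by copying wires. Discard the first two and the last two outputs.

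We prove (M2). It is clear for two inputs. To obtain $(y_j,z_j)=(1,0)$, let $y_j$ be the only $1$ of $y$. To obtain $(y_j,z_j)=(0,1)$, let $y_j$ be the only $0$ of $y$. In every other case, at most one input is prescribed, and we can give $y_j$ the prescribed value of $z_j$ for each prescribed output. We can also make one of $y_1,y_2$ equal to $1$, and one of $y_{L-1},y_L$ equal to $0$. Both changes then take place outside the positions $3,\dots,L-2$. Hence $z_j=y_j$ for all outputs.
\end{proof}

The following lemma is the main step of the lower bound.

\begin{lemma}\label{lem:main}
Let $T$ satisfy (C1) but not (C3). Then there is a hard family for $T$ and the strict types. If a tie of length two is also allowed, then its graphs can be chosen to be bipartite.
\end{lemma}
\begin{proof}
Choose $X\subseteq T$ with $\sur(X)<0$, and let $a$ be the number of inputs of $B(X)$. Some output varies, so (C1) and Lemma~\ref{lem:box} imply $a\ge1$. Discard outputs until exactly $a+1$ remain. We call the result the \emph{basic box}. Each of its open edges takes both values.

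Put $L:=4a+4$. A mixer then has $4(a+1)$ inputs and $4a$ outputs. Take $m$ mixers and $4m$ basic boxes. Pair the outputs of the basic boxes with the inputs of the mixers, and the outputs of the mixers with the inputs of the basic boxes. Each pair will be joined by a wire.

\begin{claim}\label{cl:sparse}
There is $\gamma>0$ such that, for every $m$, the pairings can be chosen so that every set $W$ of at most $\gamma m$ boxes spans at most $1.1|W|$ wires.
\end{claim}
\begin{proof}
Choose both bijections independently and uniformly, and let $\gamma\le1/L$. Each bijection has at least $4m$ targets. A set $W$ of $w$ boxes has at most $Lw$ inputs and at most $Lw$ outputs. Any $h$ given outputs are all paired with inputs in $W$ with probability at most $(Lw/m)^h$. So the expected number of violating sets of size $w\le\gamma m$ is at most
\[
(15m/w)^w\,2^{Lw}\,(Lw/m)^{1.1w}=\bigl(15\cdot2^LL^{1.1}(w/m)^{0.1}\bigr)^w .
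\]
For small $\gamma$ this is at most $3^{-w}$, and $\sum_{w\ge1}3^{-w}<1$.
\end{proof}

Fix such pairings. Select one tuple for each box, taking the tuple with $y=0$ for one particular mixer. Make each wire copying or negating so that it agrees with the selected tuples. The resulting instance $N$ has a stable outcome in which the vertex $v^*$ of this mixer is unmatched. By (S1) of Lemma~\ref{lem:dual}, $v^*$ is unmatched in every stable outcome of $N$. Let $N^*$ arise from $N$ by guarding $v^*$. Then $N^*$ has no stable matching. It has $\Theta(m)$ vertices, and its types come from a fixed finite set.

It remains to find a strategy. An \emph{assignment} gives tuples to some boxes, where mixers may only receive tuples with $y\ne0$. It is \emph{consistent} if it agrees with every wire between two boxes of its domain.

\begin{claim}\label{cl:local}
Let $\varphi$ be an assignment on a set $K$ of boxes. Let $U$ be a minimal set of boxes such that $\varphi$ has no consistent extension to $K\cup U$. If $|K\cup U|\le\gamma m$, then $|U|\le11|K|$.
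\end{claim}
\begin{proof}
Put $W:=K\cup U$, and let $h$ be the number of wires inside $W$. By minimality, $U$ is disjoint from $K$, and $\varphi$ extends consistently to $W\setminus\{b\}$ for every $b\in U$. If $b$ is a basic box, then it has at least two wires inside $W$, since otherwise we could extend to $b$ as well. If $b$ is a mixer, then it has at least three, by (M2). Every wire joins a basic box and a mixer. Thus, Claim~\ref{cl:sparse} gives
\[
|U|\le h/2+h/3\le\tfrac{11}{12}(|K|+|U|).\qedhere
\]
\end{proof}

Let $d$ be the largest number of tuples of a box, and put $k:=\lfloor\gamma m/(11d+1)\rfloor$. Call an assignment on a set $K$ of at most $k$ boxes \emph{safe} if it extends consistently to $K\cup U$ for every $U$ with $|U|\le11k$. Restrictions of safe assignments are safe. By Claim~\ref{cl:local}, the empty assignment is safe, and a safe assignment extends consistently to every superset of its domain with at most $\gamma m$ boxes.

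Let $\varphi$ be safe on $K$, where $|K|<k$, and let $b$ be another box. Suppose that each allowed tuple $q$ of $b$ gives an unsafe extension, as witnessed by a set $U_q$. The set $K\cup\{b\}\cup\bigcup_qU_q$ has at most $k+11dk\le\gamma m$ boxes. So $\varphi$ extends consistently to it. The tuple $q$ that this extension gives to $b$ contradicts the choice of $U_q$. Hence $\varphi$ has a safe extension to $b$.

Regard the relays of a wire as part of the box at which it starts, and the guard as part of its mixer. The tuple of a box then determines the profiles of all its vertices. A consistent assignment yields compatible profiles; at the guard this follows from (M1). Thus, the restrictions of these profiles to at most $k$ vertices, over all safe assignments, form a $k$-strategy of $N^*$. Since $k=\Omega(m)$, we have a hard family.

For the last statement, replace $N$ by its bipartite double cover, and guard one copy of $v^*$ by the guard that is a path. The stable outcome of $N$ lifts to the cover, so the guarded instance again has no stable matching. We obtain a $k$-strategy by giving both copies of a vertex the same profile.
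\end{proof}

Next, we treat the types that violate (C1) or (C2).

\begin{lemma}\label{lem:np}
Let $T$ violate (C1) or (C2), and let $\Gamma$ consist of $T$ and the strict types. Then ${\sf SR}(\Gamma)$ is NP-hard, and there is a hard family for $\Gamma$.
\end{lemma}
\begin{proof}
We construct a fixed instance $W$ with three stable outcomes $\mu_1,\mu_2,\mu_3$. Some of its relays are called \emph{readers}, and each reader has a colour in $\{1,2,3\}$. A reader of colour $i$ is matched along its out-edge in $\mu_i$, and along its in-edge in the other two outcomes.

Let $F$ be a $3$-CNF formula with three distinct variables in each clause. The instance $G_F$ has one copy of $W$ for each clause, and its readers of colour $i$ represent the $i$th literal of that clause. Any two readers that represent complementary literals are joined by a \emph{conflict edge}. A reader ranks its conflict edges in any order between its in-edge and its out-edge. Call a reader \emph{active} if it is matched along its out-edge.

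If $F$ is satisfiable, choose a true literal in each clause and use the corresponding $\mu_i$. Every conflict edge then has an end that is matched along its in-edge, so the outcome is stable. Conversely, in a stable outcome, no two active readers represent complementary literals, since their conflict edge would block. So $F$ is satisfiable provided that the following holds.
\begin{equation}\label{eq:active}
\text{In every stable outcome of $G_F$, every copy of $W$ has an active reader.}
\end{equation}

\medskip\noindent{\bf Case 1.} $\sur(s,t)<0$ for some $s,t\in T$.

The box $B(\{s,t\})$ has more outputs than inputs, and its two tuples are complementary. Join each input to a separate output by a wire that agrees with both tuples. Keep one further output and discard the rest. This gives a box with no inputs and one output, which takes both values.

To form $W$, take three such boxes, and let the output of the $i$th box be the in-edge of a reader of colour $i$. Let the three out-edges meet at a guarded strict vertex. In $\mu_i$, the $i$th output has value $0$, and the other two have value $1$. The guard ensures \eqref{eq:active}.

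\medskip\noindent{\bf Case 2.} $T$ satisfies (C1), and $s_1,s_2,s_3\in T$ violate (C2).

Put $s:=\med(s_1,s_2,s_3)$. On each open edge of $B(\{s_1,s_2,s_3\})$, exactly one tuple differs from the other two. Call its index the colour of the edge. Let $n_i$ be the number of inputs of colour $i$ minus the number of outputs of colour $i$. Lemma~\ref{lem:box} gives $n_i+n_j=\sur(s_i,s_j)=0$ for $i\ne j$. Hence $n_1=n_2=n_3=0$.

Pair the inputs with outputs of the same colour, and join each pair by a wire that agrees with all three tuples. This defines $W$ and $\mu_1,\mu_2,\mu_3$. On each wire of colour $i$, one of the first two relays is matched along its out-edge in $\mu_i$. We make it a reader of colour $i$.

The uniform mixture of $\mu_1,\mu_2,\mu_3$ in every copy is a fractional outcome of $G_F$. In it, every conflict edge has slack $1/3$. Let $\mu$ be a stable outcome of $G_F$. By Lemma~\ref{lem:dual}, $\mu$ matches no conflict edge, and it matches the same strict vertices as the $\mu_i$ do. In particular, it matches all relays and all vertices $c_e$.

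Suppose that some copy has no active reader. Then each wire of this copy is matched as in two of the $\mu_i$, and each leaf is matched as in all three. Hence $\alpha_e$ is matched exactly when $s(e)=1$, and $\beta_e$ is matched exactly when $s(e)=-1$. So the entry of $c_e$ on $e$ is $-s(e)$ for every $e$. The profile $t\in T$ of the central vertex therefore satisfies $t\sqsubseteq s$. This contradicts $s\notin T\up$, and proves \eqref{eq:active}.

\medskip
In both cases we have reduced 3-SAT to ${\sf SR}(\Gamma)$. Now let $F$ be an unsatisfiable Tseitin formula on a cubic expander with $m$ vertices. Each variable occurs in eight clauses, and every resolution refutation has width $\Omega(m)$~\cite{BW}. By~\cite{AD}, this width bound gives some $k=\Omega(m)$ and a non-empty family of partial truth assignments with the following properties. No member falsifies a clause, the family is closed under restriction, and each member with fewer than $k$ variables extends within the family to any further variable.

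If a member is defined on the three variables of a clause, use $\mu_i$ in the copy of this clause, where $i$ is the position of its first true literal. The resulting profiles are compatible, as above. The profile of each vertex depends on three variables, so we obtain a $\lfloor k/3\rfloor$-strategy of $G_F$. The instance $G_F$ has $\Theta(m)$ vertices and bounded degree, and it has no stable matching.
\end{proof}

Since ${\sf SR}(\Gamma)$ is in NP, Lemma~\ref{lem:np} proves Theorem~\ref{thm:lp}(ii).

\begin{proof}[Proof of Theorem~\ref{thm:lc}(ii)]
A hard family exists by Lemma~\ref{lem:np} if some type violates (C1) or (C2), and by Lemma~\ref{lem:main} otherwise. Consider a member with $n$ vertices and a $k$-strategy, where $k=\Omega(n)$.

Suppose that every clause of some refutation mentions fewer than $k$ vertices. Walk from the empty clause towards the axioms. Maintain a member of the strategy that is defined on the vertices of the current clause and falsifies it. At each step, extend it to the vertex of the resolved variable, move to the falsified premise, and restrict. We end with a member that falsifies an axiom, which is impossible. Thus, every refutation has width at least $k$.

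If a formula has $N$ variables and clauses of width at most $w_0$, and its refutations need width $w$, then they need size $2^{\Omega((w-w_0)^2/N)}$~\cite{BW}. Here $N=O(n)$ and $w_0=O(1)$, so the size is $2^{\Omega(n)}$.
\end{proof}

\section{Preference Relations and Choice Functions}\label{sec:examples}

For one-to-one matchings, the three conditions can be read off the preference relations. Consider the following conditions on an irreflexive relation $\succ$, viewed as a directed graph.
\begin{description}
\item[(P1)] There is no directed cycle of length two or three.
\item[(P2)] If $e\succ f\succ g\succ h$, $e\succ g$, and $e\succ h$, then $f\succ h$.
\item[(P3)] There is no directed cycle all of whose elements are preferred to one common element.
\end{description}

\begin{theorem}\label{thm:pref}
Consider the super-stable roommates problem in which the preferences come from a class of irreflexive relations that contains all linear orders.
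\begin{description}
\item[(i)] If all relations satisfy (P1), (P2), and (P3), then $3$-consistency decides the problem.
\item[(ii)] If all relations satisfy (P1) and (P2), and some relation violates (P3), then the feasibility of ${\bf P}$ decides the problem, but there is a hard family. If the class contains the tie of length two, then this family can be chosen to be bipartite.
\item[(iii)] Otherwise, the problem is NP-complete.
\end{description}
\end{theorem}
\begin{proof}
The all-ones profile has surplus $1$ with every $s_f$. For $e\ne f$, we have $\sur(s_e,s_f)=s_e(f)+s_f(e)$. Hence (C1) holds if and only if there is no directed cycle of length two. We assume this from now on. Then two distinct profiles have surplus $0$ exactly when they are $s_e,s_f$ for comparable $e,f$.

For (C2), it suffices to consider three distinct, pairwise comparable edges $e,f,g$. If they form a cycle, then the median of their profiles matches all three edges, and (C2) fails. Otherwise, we may assume that $e\succ f\succ g$ and $e\succ g$. The median matches only $f$. It rejects $h$ exactly when two of $e,f,g$ are preferred to $h$. So it lies in $T\up$ if and only if $e\succ h$ and $g\succ h$ together imply $f\succ h$. Thus, (C1) and (C2) together are equivalent to (P1) and (P2).

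For (C3), a set that contains the all-ones profile has non-negative surplus, since it wants every edge. Let $X=\{s_f\mid f\in Y\}$ with $|Y|\ge2$. Call $f\in Y$ a \emph{source} if no element of $Y$ is preferred to $f$, and a \emph{bottom} if all other elements of $Y$ are preferred to $f$. Then $\sur(X)$ is the number of sources minus the number of bottoms. There is at most one bottom. Hence $\sur(X)<0$ exactly when $Y$ has a bottom and no source. Such a set $Y$ exists if and only if (P3) fails.

The theorem now follows from Theorems~\ref{thm:lc} and~\ref{thm:lp} and Lemma~\ref{lem:main}.
\end{proof}

Every partial order satisfies (P1), (P2), and (P3). So the problem of~\cite{Kam} falls under case (i). The committee with three members has a directed triangle as its majority relation, and falls under case (iii). The committee with four members has the relation $e_1\succ e_2\succ e_3\succ e_4\succ e_1$, with the opposite pairs tied, and falls under case (i). Adding $e_5$ with $e_i\succ e_5$ for $i\le4$ destroys (P3). It preserves (P1), and it preserves (P2) because no element is preferred to three others. This gives case (ii).

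Finally, we check that the standard many-to-many model also lies on the side of local consistency. Let $C$ be a choice function on $D$, and put $J(A):=A\setminus C(A)$. Assume that $C$ is substitutable and size-monotone, as in~\cite{Fle}. That is, $A\subseteq B$ implies $J(A)\subseteq J(B)$ and $|C(A)|\le|C(B)|$. The type of $C$ has one profile for each $A\subseteq D$, which matches $C(A)$, rejects $J(A)$, and wants $D\setminus A$.

\begin{lemma}
The type of a substitutable and size-monotone choice function satisfies (C2) and (C3).
\end{lemma}
\begin{proof}
Take a non-empty family of subsets of $D$, with intersection $A$ and union $B$. In the box of Lemma~\ref{lem:box}, exactly $|B\setminus A|$ inputs vary over this family. The outputs that vary lie in $J(B)\setminus J(A)$, and $|J(B)\setminus J(A)|\le|B\setminus A|$. This proves (C3). For two sets, it shows that $J$ does not increase Hamming distances.

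Let the profiles of $A_1,A_2,A_3$ have pairwise surplus $0$, and let $A^*$ be the majority of these sets. For $i\ne j$,
\[
|J(A_i)\triangle J(A^*)|+|J(A^*)\triangle J(A_j)|
\le|A_i\triangle A^*|+|A^*\triangle A_j|
=|A_i\triangle A_j|=|J(A_i)\triangle J(A_j)|.
\]
So $J(A^*)$ agrees with $J(A_i)$ and $J(A_j)$ wherever these two agree. Hence $J(A^*)$ is the majority of the three sets $J(A_i)$, and the profile of $A^*$ is the median of the three profiles. This proves (C2).
\end{proof}

\end{document}
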